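\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\trianglerighteq}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{axiom}{Axiom}
\newtheorem{defn}{Definition}

\title{Coherent Criteria for Partially Trusted Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which criteria a researcher can coherently use when a model may be wrong but some of its implications are trusted. A criterion is coherent if the choices it makes, one problem at a time, are never jointly dominated in a Blackwell sense by the options it rejects. We consider finite parameter and sample spaces, losses that add across problems, and closed convex restrictions that contain the model in their relative interior and hold conditionally on earlier problems. A criterion with certainty equivalents is then coherent if and only if it is a mixture of worst-case averages of constrained multiplier risks, and the mixture is unique. Requiring also that unrelated data have no value leaves exactly the constrained multiplier criterion of Andrews, Li, and Shang, with its two limiting cases. The key step shows that constrained multiplier risks determine dominance across $n$ repetitions up to an $O(\sqrt n)$ error. We apply the resulting criteria to squared error estimation of a scalar in the Gaussian limit experiment, with identifying moments whose distribution is trusted. There, GMM alone is optimal exactly when the weight on the unpenalized worst case reaches an explicit threshold, which is below one half.
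\end{abstract}

\section{Introduction}

An economist who writes down a likelihood usually believes some of its implications more than others. Choosing an estimator then requires a criterion that uses the trusted implications and discounts the rest. The candidates include worst-case risk over contamination or divergence neighborhoods \citep{Huber,BW} and worst-case risk net of a penalty \citep{HS,CHMM}. Each comes in many variants, and the variants recommend different estimators.

\citet{ALS}, henceforth ALS, ask which objective should be used. They propose the \emph{constrained multiplier} criterion
\begin{equation}\label{eq:ALS}
\sup_{\theta}\ \sup_{P\in\cP_\theta}\big\{E_P[L(\theta,X)]-\lambda\KL(P\|Q_\theta)\big\},
\end{equation}
where $Q_\theta$ is the model and $\cP_\theta$ collects the distributions that satisfy the trusted restrictions. Their foundation for \eqref{eq:ALS} posits two auxiliary preferences, one of constraint form and one of multiplier form, and an axiom that says how to combine them. It does not say whether a researcher who uses some other criterion is making a mistake, or which conclusions about estimation survive a change of criterion. This paper takes up those questions.

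Our first contribution is a classification. We define a Blackwell-type dominance order that refers to no divergence or penalty. We call a criterion \emph{coherent} if its choices in separate problems are never jointly dominated by the options it turns down. We work with finite problems in which $Q_\theta$ lies in the relative interior of the closed convex set $\cP_\theta$, as it does under moment equalities. When problems are combined, losses add and each problem's restrictions hold conditionally on earlier outcomes. Write $v_\theta(\lambda)$ for the inner supremum in \eqref{eq:ALS}. Theorem \ref{thm:main} shows that the coherent criteria with certainty equivalents are exactly
\[
\int\Big[\max_\theta\int v_\theta(\lambda)\,d\nu(\lambda)\Big]\,d\Pi(\nu),
\]
where $\Pi$ is a unique probability measure over distributions $\nu$ on $[0,\infty]$. Relative entropy, convexity, and the way constraints enter are all conclusions. Theorem \ref{thm:CM} adds the requirement that unrelated data have no value and obtains \eqref{eq:ALS} itself, with $\lambda\in[0,\infty]$.

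Our second contribution is the comparison theorem behind this result. Theorem \ref{thm:dom} finds, up to $O(\sqrt n)$, the amount that must be added to the loss from $n$ uses of one procedure before $n$ uses of another dominate it. The answer depends only on the curves $v_\theta(\cdot)$. These curves therefore matter even to researchers who prefer a different divergence.

Our third contribution concerns estimation. ALS find that using the trusted moments alone is suboptimal unless aversion to misspecification is extreme. We settle when it is optimal across the whole class above, in their limit experiment with a scalar target, squared error loss, and identifying moments whose distribution is trusted. Let $\rho^2\in(0,1)$ be the share of the GMM variance that maximum likelihood removes. Theorem \ref{thm:GMM} shows that GMM is optimal if and only if the total weight on $\lambda=0$ is at least $\rho/(1+\rho)$. Below that threshold, soft thresholding is exactly optimal when the remaining weight is on $\lambda=\infty$.

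The closest earlier work is \citet{MPST24}, who show that monotone statistics which add over independent lotteries are mixtures of exponential certainty equivalents. The idea of testing a criterion by the dominance of its combined choices is theirs. For a known parameter and no trusted restrictions, our representation reduces to the risk-averse case of theirs. The route from large-sample dominance to a representation also follows earlier work \citep{AN,Fritz,MPST21}. With trusted restrictions, however, a loss is no longer summarized by its distribution, and a dominating kernel must preserve both the model and a convex set of alternatives exactly. Constructing that kernel is our main technical step. \citet{Strz} axiomatizes unconstrained multiplier preferences through the sure thing principle, and \citet{KS} derive the entropic form from time consistency. Treating a set of priors, possibly with a reference prior, as part of the object of choice follows \citet{Wang}, \citet{GTV}, and \citet{GHTV}. This domain is richer than that of ALS, who fix the model and infer $\cP_\theta$ from preferences.

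Section \ref{sec:pref} gives the axioms and representations. Section \ref{sec:dom} states the comparison theorem, and Section \ref{sec:rules} derives optimal estimators. Appendix \ref{app:gen} extends the representation to general sample spaces. All other proofs are in Appendix \ref{app:proofs}.

\section{Preferences Over Problems}\label{sec:pref}

A \emph{scenario} $A=(\cX,Q,\cP,L)$ describes a decision rule at one parameter value. It consists of a finite set $\cX$, a model $Q\in\Delta(\cX)$ with full support, a closed convex set $\cP\subseteq\Delta(\cX)$ with $Q$ in its relative interior, and a loss $L:\cX\to\R$. Thus $\cP$ may impose any moment equalities that the model satisfies, and any finite list of moment inequalities that it satisfies strictly. The scenario is \emph{unrestricted} if $\cP=\Delta(\cX)$.

A \emph{problem} is a finite nonempty family of scenarios $A=(A_\theta)_{\theta\in\Theta}$, whose outcome sets may vary with $\theta$. A single scenario is a problem with a known parameter. We identify $r\in\R$ with the one-outcome scenario whose loss is $r$, and write $A+r$ for $A$ with all losses raised by $r$.

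\paragraph{Example: Average Treatment Effects}
We borrow the running example of ALS. Two teams run a trial with a binary outcome, and the model says that the results of both are governed by the mean potential outcomes $\theta=(\mu_0,\mu_1)$. The researcher trusts only moment conditions for team 1's data, and these define $\cP_\theta$. On a finite grid of interior values of $\theta$, each estimator $\hat\kappa$ defines a problem with losses $(\hat\kappa-\mu_1+\mu_0)^2$. $\triangle$

\subsection{Dominance and Combination}

\begin{defn}\label{def:dom}
Scenario $A$ \emph{dominates} scenario $B$, written $A\dom B$, if there is a Markov kernel $T$ from $\cX_A$ to $\cX_B$ such that $TQ_A=Q_B$ and
\[
TP\in\cP_B,\qquad E_P[L_A]\le E_{TP}[L_B]\qquad\text{for all }P\in\cP_A.
\]
Problem $A$ dominates problem $B$ if each scenario of $A$ dominates some scenario of $B$.
\end{defn}

Under dominance, every way $P$ in which the model could fail in $A$ has a counterpart $TP$ in $B$. The counterpart is allowed by the restrictions and causes at least as much expected loss. It is also no easier to detect, because the pair $(TP,Q_B)$ is a garbling of $(P,Q_A)$.

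Next consider facing two unrelated scenarios in turn. The scenario $A\otimes B$ has outcomes $\cX_A\times\cX_B$, model $Q_A\times Q_B$, loss $L_A(x)+L_B(y)$, and restrictions
\begin{equation}\label{eq:prod}
\cP_{A\otimes B}=\big\{(x,y)\mapsto P(x)P_x(y):\ P\in\cP_A,\ P_x\in\cP_B\text{ for all }x\big\}.
\end{equation}
This is the rectangular product of \citet{ES}: the restrictions on the second experiment are trusted whatever happens in the first. Lemma \ref{lem:basic} verifies that it is a scenario. For problems, $A\otimes B$ consists of all the scenarios $A_\theta\otimes B_{\theta'}$. The operation is associative, and $A^n$ denotes the $n$-fold product.

\subsection{Coherent Preferences}

Let $\succsim$ be a preference over problems, where $A\succsim B$ means that $A$ is weakly better.

\begin{axiom}[Calibration]\label{ax:cal}
The relation $\succsim$ is complete and transitive, $r\succsim r'$ if and only if $r\le r'$, and every problem $A$ is indifferent to some constant $V(A)$.
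\end{axiom}

\begin{axiom}[Dominance]\label{ax:dom}
If $A\dom B$, then $A\succsim B$.
\end{axiom}

By the data processing inequality, these two axioms hold for worst-case risk over $\theta$ and $P\in\cP_\theta$ with any $f$-divergence constraint or penalty. Axiom \ref{ax:dom} does exclude criteria that draw on further structure, such as a metric on outcomes.

\begin{axiom}[Separability]\label{ax:sep}
If $A\succsim B$, then $A\otimes C\succsim B\otimes C$ and $C\otimes A\succsim C\otimes B$ for every problem $C$.
\end{axiom}

Separability lets the researcher choose an estimator for one study without listing all the others. A researcher might work in this way without endorsing the axiom. The following condition asks only that doing so never lead to a dominated outcome.

\begin{defn}
The preference is \emph{coherent} if there is no finite list of strict choices $A_i\succ B_i$ such that $B_1\otimes\cdots\otimes B_n\dom A_1\otimes\cdots\otimes A_n$.
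\end{defn}

For a scenario $A$, define the \emph{risk curve}
\begin{equation}\label{eq:v}
v_A(\lambda)=\max_{P\in\cP}\big\{E_P[L]-\lambda\KL(P\|Q)\big\}\quad(0\le\lambda<\infty),\qquad v_A(\infty)=E_Q[L].
\end{equation}
Let $\cM$ be the compact space of probability measures on $[0,\infty]$ with the weak topology. For a problem $A$ and $\nu\in\cM$, set
\[
H_A(\nu)=\max_\theta\int v_{A_\theta}(\lambda)\,d\nu(\lambda).
\]

\begin{thm}\label{thm:main}
Under Axiom \ref{ax:cal}, the following are equivalent:
\begin{enumerate}
\item[(a)] $\succsim$ satisfies Axioms \ref{ax:dom} and \ref{ax:sep};
\item[(b)] $\succsim$ is coherent;
\item[(c)] there is a probability measure $\Pi$ on $\cM$ such that, for every problem $A$,
\begin{equation}\label{eq:rep}
V(A)=\int_{\cM}H_A(\nu)\,d\Pi(\nu).
\end{equation}
\end{enumerate}
The measure $\Pi$ is unique.
\end{thm}

Write $\mu=\int\nu\,d\Pi(\nu)$ for the overall distribution of $\lambda$. For a single scenario, \eqref{eq:rep} reads $V(A)=\int v_A\,d\mu$. Uniqueness then implies that $V(A)=\max_\theta V(A_\theta)$ for all problems if and only if $\Pi$ is the point mass at $\mu$.

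The theorem rules out some familiar criteria. One is worst-case risk over a KL ball whose radius $s>0$ is the same in all problems. For an unrestricted fair coin with losses $0$ and $1$, this criterion has $V(A)>1/2$ but $V(A^n)=n/2+O(\sqrt n)$. It is not additive, so it makes a finite sequence of strict choices that is jointly dominated.

Contamination models show how the restrictions must enter. Worst-case risk over $\{\frac12Q+\frac12P:P\in\cP\}$ is coherent. It puts equal weight on $\lambda=0$ and $\lambda=\infty$, in the manner of \citet{HL}. Worst-case risk over $\{P\in\cP:P\ge\frac12Q\}$ is not coherent. It agrees with the first criterion on unrestricted scenarios, which identify $\mu$ by Lemma \ref{lem:basic}, yet it equals $v_A(0)$ when $\cP$ is small. This second criterion would be additive if combined problems restricted only the two marginals, as one sees by taking the product of the contaminating distributions. The conditional trust in \eqref{eq:prod} is therefore a substantive part of the theorem.

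\subsection{Constrained Multiplier Preferences}

Let $A$, $B$, and $C$ be unrestricted scenarios and let $\mathcal E\subseteq\cX_C$. Write $C\otimes(A_{\mathcal E}B)$ for the unrestricted scenario whose model runs $C$, then runs $A$ if $\mathcal E$ occurs and $B$ otherwise, with the losses added.

\begin{axiom}[No Value of Unrelated Data]\label{ax:unrel}
For all such $A,B,C$, and $\mathcal E$, if $A\sim B$ then $C\otimes A\succsim C\otimes(A_{\mathcal E}B)$.
\end{axiom}

\paragraph{Example: Average Treatment Effects, Continued}
Fix $\theta$, suppose that neither team is trusted, and let the researcher be indifferent between two estimators. Axiom \ref{ax:unrel} says that nothing is gained by letting the result of an unrelated study choose between them. $\triangle$

\begin{thm}\label{thm:CM}
A preference satisfies Axioms \ref{ax:cal}--\ref{ax:unrel} if and only if it is represented by
\[
V(A)=\max_\theta v_{A_\theta}(\lambda)
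\]
for some $\lambda\in[0,\infty]$. The value of $\lambda$ is unique.
\end{thm}

For $0<\lambda<\infty$ this is \eqref{eq:ALS}. The endpoints are minimax risk over the restrictions ($\lambda=0$) and minimax risk under the model ($\lambda=\infty$). Axiom \ref{ax:unrel} mentions neither restrictions nor unknown parameters. Once it holds, coherence dictates how both are treated.

\section{Asymptotic Dominance}\label{sec:dom}

Definition \ref{def:dom} makes no reference to entropy. The next result explains why entropy appears.

\begin{thm}\label{thm:dom}
Let $A$ and $B$ be problems, and let $d=\max_{\nu\in\cM}\{H_A(\nu)-H_B(\nu)\}$. There is a constant $c<\infty$ such that, for every $n\ge1$,
\[
A^n\dom B^n+nd+c\sqrt n .
\]
Conversely, $A^n\dom B^n+r$ implies $r\ge nd$.
\end{thm}

For single scenarios, $d=\max_\lambda\{v_A(\lambda)-v_B(\lambda)\}$. If the curve of $A$ lies strictly below that of $B$, then $A^n$ dominates $B^n$ for all large $n$. Every researcher who accepts Axiom \ref{ax:dom} then weakly prefers $A^n$, whichever $f$-divergence they use and however their radius or penalty varies with $n$.

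The proof builds the kernel in three steps. It first compresses the data from $A^n$ into one integer that measures evidence against the model. The trusted restrictions ensure that this integer bounds expected loss. For each value of the integer, it then constructs an admissible distribution for $B^n$ by following a worst case until the likelihood ratio exhausts a budget. Finally, it chooses the remaining part of the kernel so that the model is reproduced exactly.

Theorem \ref{thm:dom} also yields a complete class result. Fix a decision problem with finitely many parameters, outcomes, and actions, and with each $(Q_\theta,\cP_\theta)$ as in Section \ref{sec:pref}. Let $A_\delta$ be the problem induced by a randomized rule $\delta$, with the loss averaged over the randomization.

\begin{cor}\label{cor:cc}
For each rule $\delta$, exactly one of the following holds:
\begin{enumerate}
\item[(a)] $\delta$ is optimal for some criterion of the form \eqref{eq:rep};
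\item[(b)] there are a rule $\delta'$ and $\varepsilon>0$ such that $(A_{\delta'}+\varepsilon)^n\dom A_\delta^n$ for all large $n$.
\end{enumerate}
\end{cor}

A rule that no coherent criterion selects is thus dominated in repeated use, even if its competitor pays a fee each time.

\section{Optimal Decision Rules}\label{sec:rules}

We now ask what these criteria recommend in the limit experiment of ALS. Under the model $Q_h$, $h\in\R^p$,
\[
\begin{pmatrix}X\\Y\end{pmatrix}\sim N\left(\begin{pmatrix}h\\-\Psi h\end{pmatrix},
\begin{pmatrix}I_0^{-1}&-I_0^{-1}\Psi'\\-\Psi I_0^{-1}&\Omega\end{pmatrix}\right).
\]
Here $X$ represents the maximum likelihood estimator and $Y$ the sample moments. Assume that $I_0$ and $\Omega$ are positive definite and that $\Psi$ has full column rank. The target is the scalar $Kh$, and the loss is $(\delta(X,Y)-Kh)^2$. The set $\cP_h$ consists of all $P\ll Q_h$ under which $Y$ has its model distribution, which corresponds to the case $M=\infty$ of ALS.

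We evaluate rules by \eqref{eq:rep}, with suprema in place of maxima and with $P$ restricted to finite divergence when $\lambda>0$. Appendix \ref{app:gen} derives this formula for restrictions of this kind, with bounded losses and finitely many parameter values. Its use with squared error and all $h\in\R^p$ is a definition, and the result below concerns the limit experiment only.

The efficient GMM estimator of $h$ is $\hat h=-(\Psi'\Omega^{-1}\Psi)^{-1}\Psi'\Omega^{-1}Y$. Let
\[
G=K\hat h,\qquad Z=G-KX,\qquad \rho=\sqrt{1-\Var(KX)/\Var(G)},
\]
and assume $K\ne0$ and $\rho>0$. The soft-thresholding rule with threshold $\tau$ is $\delta_\tau=KX+\sgn(Z)(|Z|-\tau)_+$.

\begin{thm}\label{thm:GMM}
Fix any $\Pi$, and let $w=\mu(\{0\})$.
\begin{enumerate}
\item[(a)] The GMM estimator $G$ is optimal among all rules if and only if $w\ge\rho/(1+\rho)$.
\item[(b)] If $\mu$ is supported on $\{0,\infty\}$ and $0<w<\rho/(1+\rho)$, then $\delta_\tau$ is optimal among all rules, where $\tau>0$ is the unique solution of
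\begin{equation}\label{eq:tau}
w\big(E_{Q_0}|G|+\tau\big)=(1-w)\,E_{Q_0}(|Z|-\tau)_+ .
\end{equation}
\end{enumerate}
\end{thm}

Part (a) depends on $\Pi$ through a single number. Since $\rho<1$, a researcher who puts half the weight on the worst case optimally ignores the likelihood, however informative it is. Under Axiom \ref{ax:unrel}, $w$ is either zero or one, which recovers the conclusion of ALS.

Soft thresholding, or limited translation, has long served as a simple approximation to optimal compromise rules \citep{EM,Bickel,AKS}, and ALS use it in that way. Part (b) shows that it is exactly optimal for a criterion in our class. Every $\tau>0$ arises, since \eqref{eq:tau} can be solved for $w$.

\paragraph{Example: Average Treatment Effects, Continued}
If team 1 collects a share $\pi_1$ of the data, then $\rho=\sqrt{1-\pi_1}$. With $\pi_1=1/2$, discarding team 2's data is optimal exactly when $w\ge\sqrt2-1$. With $\pi_1=0.9$, the threshold is about $0.24$. $\triangle$

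\appendix

\section{General Sample Spaces}\label{app:gen}

Let $\cX$ be Polish, let $L$ be bounded and measurable, and let $\cP\ni Q$ be a convex set of distributions $P\ll Q$ that is closed in total variation. Let $\cP^\circ$ be the convex set of $P\in\cP$ such that $Q+\varepsilon(Q-P)\in\cP$ for some $\varepsilon>0$. Its elements have bounded densities. Call the scenario \emph{regular} if each $P\in\cP$ is a total variation limit of $P_j\in\cP^\circ$ with $\limsup_j\KL(P_j\|Q)\le\KL(P\|Q)$. Definition \ref{def:dom} is unchanged, and \eqref{eq:v} is read as a supremum with $0\cdot\infty=0$.

Two leading cases are regular. Write $f=dP/dQ$. If $\cP$ fixes the distribution of a statistic $Y$, use the densities $f\wedge j+1-E_Q[f\wedge j\mid Y]$. If $\cP$ imposes finitely many bounded moment equalities $E_P[\varphi]=0$, choose $g_j$ in the span of $(1,\varphi)$ with the same $Q$-integrals against $(1,\varphi)$ as $f-f\wedge j$. Then $\|g_j\|_\infty\to0$, and we use $(f\wedge j+g_j+\|g_j\|_\infty)/(1+\|g_j\|_\infty)$. Dominated convergence gives the required limits in both cases.

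\begin{prop}
Suppose that $\succsim$ satisfies Axioms \ref{ax:cal} and \ref{ax:dom} on all finite families of regular scenarios, and Axiom \ref{ax:sep} on the problems of Section \ref{sec:pref}. Then \eqref{eq:rep} holds on the larger domain.
\end{prop}

\begin{proof}
Fix a regular scenario $A$. We construct finite scenarios $A^-\dom A\dom A^+$ whose curves are arbitrarily close to $v_A$ in the uniform norm. Doing this for each $\theta$ and applying Theorem \ref{thm:main} proves the claim.

The curve $v_A$ is nonincreasing and continuous. Continuity follows from convexity on $(0,\infty)$, from regularity at $0$, and from Pinsker's inequality at $\infty$.

\emph{Upper approximation.} Let $\mathcal G$ be a finite partition into cells of positive $Q$-probability. Define $A^{\mathcal G}$ on the cells using the image of $Q$, the closure of the image of $\cP$, and the essential supremum of $L$ on each cell. The image of $\cP^\circ$ is dense in this set and contains the model in its relative interior, so $A^{\mathcal G}$ is a scenario. We have $A\dom A^{\mathcal G}$, and the curves $v_{A^{\mathcal G}}$ decrease under refinement. They converge to $v_A$ at $0$ and $\infty$, because $L$ can be made nearly constant on cells.

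Suppose that, for some $\lambda\in(0,\infty)$ and $\varepsilon>0$, they all exceed $v_A(\lambda)+2\varepsilon$. For fine enough $\mathcal G$, the $\mathcal G$-measurable density $f=f_{\mathcal G}$ of the maximizer satisfies
\[
E_Q[fL]-\lambda E_Q[f\log f]\ge v_A(\lambda)+\varepsilon .
\]
The densities satisfying this inequality form a closed, convex, uniformly integrable set. This set is weakly compact in $L^1(Q)$, so it contains a cluster point $f$ of the net $(f_{\mathcal G})$. On every finite partition, the image of $fQ$ is in the closure of the image of $\cP$. Hence no simple function, and so no bounded function, strictly separates $fQ$ from $\cP$. Thus $fQ\in\cP$, which contradicts the definition of $v_A$. The curves therefore converge pointwise, and uniformly by Dini's theorem.

\emph{Lower approximation.} By regularity and Dini's theorem, there are $P_1=Q,P_2,\dots,P_m\in\cP^\circ$ such that restricting \eqref{eq:v} to them lowers the curve by at most $\varepsilon$. Let $f$ be the vector of their densities. Draw $x\sim Q$, and round $f(x)$ randomly to a nearby point $U\ge0$ of a finite grid so that $E[U\mid x]=f(x)$. Let $\tilde Q$ be the law of $U$, let $\tilde P_i(u)=u_i\tilde Q(u)$, and let $T$ be the conditional law of $x$ given $U$. Then $T\tilde Q=Q$ and $T\tilde P_i=P_i$.

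Define $A^-$ on the support of $\tilde Q$, with loss $E[L\mid U]$. Its restriction set is the convex hull of the $\tilde P_i$ and the $\tilde Q+\varepsilon'(\tilde Q-\tilde P_i)$. For small $\varepsilon'>0$ this is a scenario, and $A^-\dom A$ through $T$. On a fine enough grid, $\KL(\tilde P_i\|\tilde Q)\le(1+\varepsilon)\KL(P_i\|Q)$ whenever $P_i\ne Q$. At a maximizing $i$ we have $\lambda\KL(P_i\|Q)\le2\|L\|_\infty$. It follows that $v_A\ge v_{A^-}\ge v_A-\varepsilon(1+2\|L\|_\infty)$.
\end{proof}

\section{Proofs}\label{app:proofs}

\subsection{Proofs for Results in Section \ref{sec:pref}}

The proof of Theorem \ref{thm:main} uses Theorem \ref{thm:dom}. The proof of the latter uses only Lemma \ref{lem:basic} from this subsection.

Let $\cone\cP=\{tP:t\ge0,\ P\in\cP\}$. Call $\eta\in(0,1)$ a \emph{margin} for $(Q,\cP)$ if
\[
\xi\in\cone\cP\ \text{ and }\ \xi\le\eta Q\quad\Longrightarrow\quad Q-\xi\in\cone\cP .
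\]
For $b,t>0$, let $C_{b,t}$ be the unrestricted two-outcome scenario whose loss is $t$ with model probability $e^{-bt}$ and $0$ otherwise.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] Every scenario has a margin. A common margin for $A$ and $B$ is a margin for $A\otimes B$, and $A\otimes B$ is a scenario.
\item[(b)] Risk curves are continuous on $[0,\infty]$, $v_{A\otimes B}=v_A+v_B$, and $A\dom B$ implies $v_A\le v_B$. The functions $H_A$ on $\cM$ have the same three properties.
\item[(c)] The numbers $\int v_{C_{b,t}}\,d\nu$, for $b,t>0$, determine $\nu\in\cM$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $Q$ is in the relative interior of the compact set $\cP$, there is $\eta\in(0,1)$ with $Q-\eta P\in\cone\cP$ for all $P\in\cP$. If $tP\le\eta Q$, then $t\le\eta$, so $Q-tP=(Q-\eta P)+(\eta-t)P\in\cone\cP$. Conversely, a margin and full support allow every segment from $P\in\cP$ to $Q$ to be prolonged within $\cP$. This places $Q$ in the relative interior.

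A measure $\xi$ belongs to $\cone\cP_{A\otimes B}$ exactly when its first marginal is in $\cone\cP_A$ and each section $\xi(x,\cdot)$ is in $\cone\cP_B$. Hence $\cP_{A\otimes B}$ is closed and convex. If also $\xi\le\eta\,Q_A\times Q_B$, apply the margin property to the first marginal and to each $\xi(x,\cdot)/Q_A(x)$. This gives $Q_A\times Q_B-\xi\in\cone\cP_{A\otimes B}$.

(b) The divergence is bounded on $\cP$, so $v_A$ is Lipschitz on $[0,\infty)$. Pinsker's inequality gives $0\le v_A(\lambda)-v_A(\infty)\le\|L\|_\infty^2/(2\lambda)$.

The marginals of any $P\in\cP_{A\otimes B}$ lie in $\cP_A$ and $\cP_B$, and their divergences sum to at most $\KL(P\|Q_A\times Q_B)$. Thus $v_{A\otimes B}\le v_A+v_B$, and a product of maximizers gives equality. Monotonicity follows from $\KL(TP\|TQ_A)\le\KL(P\|Q_A)$. Integrating and maximizing gives the claims for $H$.

(c) For $0<\lambda<\infty$, we have $v_{C_{b,t}}(\lambda)=\lambda\log(1-e^{-bt}+e^{t/\lambda-bt})$. As $t\to\infty$, $v_{C_{b,t}}(\lambda)/t$ converges boundedly to $(1-b\lambda)_+$ on $[0,\infty]$. We therefore recover $\int(1-b\lambda)_+\,d\nu=b\int_0^{1/b}\nu([0,u])\,du$ for all $b>0$, and hence $\nu$.
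\end{proof}

\paragraph{Proof of Theorem \ref{thm:main}}
Lemma \ref{lem:basic}(b) shows that (c) implies (a).

Under (a), $A\otimes B\sim V(A)\otimes B\sim V(A)+V(B)$, so $V$ is additive. Strict choices $A_i\succ B_i$ then give $V(\bigotimes_iA_i)<V(\bigotimes_iB_i)$. Axiom \ref{ax:dom} now yields (b).

Assume (b). Let $\mathcal K\subseteq C(\cM)$ be the convex hull of $\{H_A-H_B:A\succ B\}$. Suppose that some element of $\mathcal K$ is strictly positive on $\cM$. By compactness, we may take its weights to be rational. Clearing denominators gives strict choices $A_i\succ B_i$, possibly repeated, whose products $A$ and $B$ satisfy $\max(H_B-H_A)<0$. Theorem \ref{thm:dom} then gives $B^n\dom A^n$ for large $n$, which contradicts coherence.

Thus $\mathcal K$ is disjoint from the open convex cone of strictly positive functions. By the Hahn--Banach and Riesz theorems, there is a probability measure $\Pi$ such that $\int H_A\,d\Pi\le\int H_B\,d\Pi$ whenever $A\succ B$. Apply this to $V(A)-\varepsilon\succ A\succ V(A)+\varepsilon$ and let $\varepsilon\downarrow0$ to obtain (c).

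For uniqueness, consider the functions $(H_A-H_B)/n$, for problems $A,B$ and integers $n\ge1$. Their integrals are determined by $V$. They form a vector space over the rationals that contains the constants and, by Lemma \ref{lem:basic}(c), separates points. They also form a lattice, because $(H_A-H_B)_+=H_{A\cup B}-H_B$, where $A\cup B$ pools the two families of scenarios. By the Stone--Weierstrass theorem, their closure is $C(\cM)$. \qed

\paragraph{Proof of Theorem \ref{thm:CM}}
For an unrestricted scenario, $v(\lambda)=\lambda\log E_Q[e^{L/\lambda}]$, read as the maximum at $\lambda=0$ and the mean at $\lambda=\infty$. Conditioning on the outcome of $C$ shows that $v_{C\otimes(A_{\mathcal E}B)}(\lambda)=v_C(\lambda)+v_A(\lambda)$ whenever $v_A(\lambda)=v_B(\lambda)$. Together with Theorem \ref{thm:main}, this shows that the stated criteria satisfy the axioms.

Conversely, take $\Pi$ from Theorem \ref{thm:main} and suppose that $\mu$ is not a point mass. Choose $\lambda_0\in(0,\infty)$ with $\mu(\{\lambda_0\})=0$ and $0<\mu([0,\lambda_0))<1$. Let $A$ be an unrestricted fair coin with two distinct losses, shifted so that $V(A)=0$, and let $B=0$. The curve $v_A$ is strictly decreasing and has $\mu$-mean zero, so $\int_{(\lambda_0,\infty]}v_A\,d\mu<0$.

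Take $C=C_{b,t}$ with $b=1/\lambda_0$, and let $\mathcal E$ be its zero-loss outcome. For $0<\lambda<\infty$,
\[
v_{C\otimes(A_{\mathcal E}B)}(\lambda)-v_C(\lambda)
=\lambda\log\frac{(1-e^{-bt})e^{v_A(\lambda)/\lambda}+e^{t(1/\lambda-b)}}{1-e^{-bt}+e^{t(1/\lambda-b)}} .
\]
The difference on the left is bounded by $\|L_A\|_\infty$. As $t\to\infty$, it tends to $v_A(\lambda)1\{\lambda>\lambda_0\}$ for every $\lambda\ne\lambda_0$, including $0$ and $\infty$. For large $t$ we get $V(C\otimes(A_{\mathcal E}B))<V(C)=V(C\otimes A)$, which violates Axiom \ref{ax:unrel}.

Hence $\mu$ is the point mass at some $\lambda$, and so is $\Pi$-almost every $\nu$. Uniqueness of $\lambda$ follows from that of $\Pi$. \qed

\subsection{Proofs for Results in Section \ref{sec:dom}}

Fix $N$ scenarios $(\cX_j,Q_j,\cP_j,L_j)$, which we call types, with curves $v_j$. Choose $\bar L$, $q>0$, and $\eta$ so that $|L_j|\le\bar L$, $Q_j\ge q$, and $\eta$ is a common margin. Below, $c$ denotes a constant that depends only on $(N,\bar L,q,\eta)$ and may change from line to line.

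The first lemma combines the first-order condition for entropy projections \citep{Csiszar} with a bound that is uniform in $\lambda$.

\begin{lemma}\label{lem:mult}
For each type $j$ and $\lambda\in(0,\infty)$, the maximizer $P_{j,\lambda}$ in \eqref{eq:v} has full support. The function $g_{j,\lambda}=\lambda\log(P_{j,\lambda}/Q_j)$ satisfies
\[
E_P[L_j-g_{j,\lambda}]\le v_j(\lambda)\ \text{ for all }P\in\cP_j,\qquad \|g_{j,\lambda}\|_\infty\le2\bar L/q .
\]
Both inequalities also hold at $\lambda=0$ with $g_{j,0}=0$.
\end{lemma}

\begin{proof}
Drop the index $j$. If $P_\lambda$ vanished somewhere, the objective would have derivative $+\infty$ in the direction of $Q$. So $P_\lambda$ has full support, and the first-order condition is $E_P[L-g_\lambda]\le E_{P_\lambda}[L-g_\lambda]=v(\lambda)$.

Let $t=\sum_x(P_\lambda(x)-Q(x))_+$. If $t=0$, then $g_\lambda=0$. Otherwise, taking $P=Q$ gives
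\[
\sum_x(P_\lambda(x)-Q(x))\,g_\lambda(x)\le\sum_x(P_\lambda(x)-Q(x))\,L(x)\le2\bar Lt .
\]
Every term on the left is nonnegative. At a maximizer or minimizer $x$ of $P_\lambda/Q$, we have $|P_\lambda(x)/Q(x)-1|\ge t$, and so $|P_\lambda(x)-Q(x)|\ge qt$. Hence $|g_\lambda(x)|\le2\bar L/q$ at both extremes. The case $\lambda=0$ is immediate.
\end{proof}

\begin{lemma}\label{lem:key}
Let $A$ and $B$ each be a product of $n$ scenarios drawn from the $N$ types, in any order. If $v_A\le v_B+a$ on $[0,\infty]$ for some $a\in\R$, then $A\dom B+a+c\sqrt n$.
\end{lemma}

\begin{proof}
Let type $j$ occur $n_j$ times in $B$. For $s\ge0$, define
\begin{equation}\label{eq:r}
r(s)=\max\Big\{\sum_jn_jE_{P_j}[L_j]:\ P_j\in\cP_j,\ \sum_jn_j\KL(P_j\|Q_j)\le s\Big\}.
\end{equation}
This function is concave and nondecreasing. It satisfies $r(0)=E_{Q_B}[L_B]$, and $r(s)=v_B(0)$ for large $s$. The Pinsker and Cauchy--Schwarz inequalities give
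\begin{equation}\label{eq:rbound}
r(s)-r(0)\le\bar L\sqrt{2ns}.
\end{equation}
For $s>0$, the choice $P_j=Q_j$ satisfies the divergence constraint strictly. Since $v_B=\sum_jn_jv_j$, Lagrange duality gives $\lambda_s\in[0,\infty)$ with $r(s)=v_B(\lambda_s)+\lambda_ss$.

\medskip\noindent\emph{Step 1: there is a statistic $S:\cX_A\to\{1,2,\dots\}$ such that}
\begin{equation}\label{eq:step1}
Q_A(S>k)\le e^{-k}\ \ (k\ge1),\qquad E_P[L_A]\le E_P[r(S)]+a+c\sqrt n\ \ (P\in\cP_A).
\end{equation}
Let $j(i)$ be the type of the $i$th factor of $A$. Define
\[
F(x)=\inf_{0\le\lambda<\infty}\Big\{v_A(\lambda)+\sum_{i=1}^ng_{j(i),\lambda}(x_i)\Big\},\qquad
S(x)=\min\{k\in\{1,2,\dots\}:F(x)\le r(k)+a\}.
\]
Then $S$ is finite, because $F\le v_A(0)\le v_B(0)+a$.

If $S>k$, then $F>v_A(\lambda_k)+\lambda_kk$, so $\sum_ig_{j(i),\lambda_k}(x_i)>\lambda_kk$. This is impossible if $\lambda_k=0$. Otherwise it says that the likelihood ratio of $\prod_iP_{j(i),\lambda_k}$ to $Q_A$ exceeds $e^k$. Markov's inequality gives the first claim.

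For the second claim, fix $P\in\cP_A$. Let $p_i$ be the conditional law of $x_i$ given the past, so that $p_i\in\cP_{j(i)}$ almost surely. For each type $j$ and each $y\in\cX_j$, set
\[
M_{j,y}=\sum_{i:\,j(i)=j}\big(1\{x_i=y\}-p_i(y)\big).
\]
These are sums of martingale differences bounded by one, so $E_P|M_{j,y}|\le\sqrt n$. By additivity of the curves and Lemma \ref{lem:mult},
\begin{align*}
L_A-F&=\sup_\lambda\sum_i\big[(L_{j(i)}-g_{j(i),\lambda})(x_i)-v_{j(i)}(\lambda)\big]\\
&\le\sup_\lambda\sum_{j,y}(L_j-g_{j,\lambda})(y)\,M_{j,y}\ \le\ \bar L(1+2/q)\sum_{j,y}|M_{j,y}| .
\end{align*}
The last sum has at most $N/q$ terms. Taking expectations and using $F\le r(S)+a$ proves \eqref{eq:step1}.

\medskip\noindent\emph{Step 2: for each $s>0$ there is $P^s\in\cP_B$ such that}
\begin{equation}\label{eq:step2}
P^s\le q^{-N}e^sQ_B,\qquad E_{P^s}[L_B]\ge r(s)-c\sqrt n .
\end{equation}
Let $(P_j)$ attain \eqref{eq:r}, and put $I_j=\KL(P_j\|Q_j)$. Draw the successive factors of type $j$ from $P_j$ until their cumulative log likelihood ratio against $Q_j$ first exceeds $n_jI_j$. Draw any remaining factors of that type from $Q_j$. Call the resulting law $P^s$.

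Each conditional law is $P_j$ or $Q_j$, so $P^s\in\cP_B$. One draw raises the log likelihood ratio by at most $\log(1/q)$. Type $j$ therefore contributes a factor of at most $e^{n_jI_j}/q$ to $dP^s/dQ_B$, which proves the first bound.

Let $\tau_j\le n_j$ be the number of draws from $P_j$, and let $\Lambda_j$ be their total log likelihood ratio. By Pinsker's inequality,
\begin{equation}\label{eq:short}
r(s)-E_{P^s}[L_B]\le\sum_j\bar L\sqrt{2I_j}\;E[n_j-\tau_j].
\end{equation}
On $[0,1/q]$ we have $u(\log u)^2\le c(u\log u-u+1)$, because the ratio of these two functions extends continuously to $u=0$ and $u=1$. Taking $u=P_j/Q_j$ and integrating against $Q_j$ gives $\Var_{P_j}(\log(P_j/Q_j))\le cI_j$.

If $\tau_j<n_j$, then $\Lambda_j>n_jI_j$. Hence $(n_j-\tau_j)I_j\le|\Lambda_j-\tau_jI_j|$ in all cases, and Wald's second identity yields
\[
I_j\,E[n_j-\tau_j]\le\big(E[(\Lambda_j-\tau_jI_j)^2]\big)^{1/2}\le\sqrt{cn_jI_j}.
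\]
Each term in \eqref{eq:short} is thus at most $c\sqrt n$, which proves \eqref{eq:step2}.

\medskip\noindent\emph{Step 3: construction of the kernel.}\footnote{Testing and then preparing a new distribution, with a remainder chosen to match the reference measure, is a known device for converting one pair of distributions into another; see \citet{Mats}. Here one kernel must serve all of $\cP_A$ and take values in $\cP_B$.}
Put $s_k=k-2\log k$, which is positive for $k\ge1$, and let $k_0=\lceil e\,q^{-N}/\eta\rceil$. Define
\[
\xi=\sum_{k>k_0}Q_A(S=k)\,P^{s_k}\in\cone\cP_B .
\]
By \eqref{eq:step1} and \eqref{eq:step2},
\[
\xi\le e\,q^{-N}\sum_{k>k_0}k^{-2}\,Q_B\le\eta Q_B .
\]
In particular, $Q_A(S\le k_0)\ge1-\eta$. By Lemma \ref{lem:basic}(a), $\eta$ is a margin for $B$. Therefore $P^*=(Q_B-\xi)/Q_A(S\le k_0)$ belongs to $\cP_B$. Set
\[
T(x,\cdot)=\begin{cases}P^{s_{S(x)}}&\text{if }S(x)>k_0,\\ P^*&\text{if }S(x)\le k_0.\end{cases}
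\]
Then $TQ_A=Q_B$. Since $\cP_B$ is convex, $TP\in\cP_B$ for every $P$.

It remains to compare losses. For $k>k_0$, concavity and \eqref{eq:rbound} give
\[
r(k)-r(s_k)\le\frac{2\log k}{s_k}\,\bar L\sqrt{2ns_k}\le c\sqrt n,
\]
because $\log k/\sqrt{s_k}$ is bounded. For $k\le k_0$, we have $r(k)-r(0)\le c\sqrt n$. Moreover $P^*\le Q_B/(1-\eta)$, so
\[
\big|E_{P^*}[L_B]-r(0)\big|\le\frac{E_{Q_B}|L_B-r(0)|}{1-\eta}\le\frac{\bar L\sqrt n}{1-\eta}.
\]
With \eqref{eq:step2}, these bounds show that $E_{T(x,\cdot)}[L_B]\ge r(S(x))-c\sqrt n$ for every $x$. By \eqref{eq:step1}, $E_P[L_A]\le E_{TP}[L_B]+a+c\sqrt n$ for all $P\in\cP_A$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:dom}}
Take the scenarios of $A$ and $B$ as the $N$ types. Fix a scenario of $A^n$, and let $\alpha_\theta$ be the share of its factors with parameter $\theta$. For every $\nu\in\cM$,
\[
\int\sum_\theta\alpha_\theta v_{A_\theta}\,d\nu\le H_A(\nu)\le d+\max_{\theta'}\int v_{B_{\theta'}}\,d\nu .
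\]
The minimax theorem gives a probability vector $\beta$ such that $\sum_\theta\alpha_\theta v_{A_\theta}\le d+\sum_{\theta'}\beta_{\theta'}v_{B_{\theta'}}$ on $[0,\infty]$. Round each $n\beta_{\theta'}$ up or down so that the resulting integers sum to $n$, and take a scenario of $B^n$ with these counts. Lemma \ref{lem:key} applies with $a=nd+N\bar L$. Its constant does not depend on the scenario of $A^n$, which proves the first claim.

For the converse, Lemma \ref{lem:basic}(b) gives $nH_A\le nH_B+r$. \qed

\paragraph{Proof of Corollary \ref{cor:cc}}
Under (b), every criterion \eqref{eq:rep} has $V(A_{\delta'})+\varepsilon\le V(A_\delta)$, so (a) fails.

Suppose that (a) fails. The function $\int(H_{A_{\delta'}}-H_{A_\delta})\,d\Pi$ is continuous, convex in $\delta'$, and linear in $\Pi$. Both arguments range over compact convex sets, and the minimum over $\delta'$ is negative for every $\Pi$. By the minimax theorem, there are $\delta'$ and $\varepsilon>0$ with $H_{A_{\delta'}}\le H_{A_\delta}-2\varepsilon$. Theorem \ref{thm:dom} gives (b). \qed

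\subsection{Proofs for Results in Section \ref{sec:rules}}

\paragraph{Proof of Theorem \ref{thm:GMM}}
Let $D=\hat h-X$ and $J=Y+\Psi\hat h$. Computing covariances shows that $X$, $D$, and $J$ are independent under the model, and that the law of $(D,J)$ does not depend on $h$. Observing $(X,Y)$ is equivalent to observing $(X,D,J)$, and observing $Y$ is equivalent to observing $(X+D,J)$. Also $Z=KD$ and $\Var(Z)=\rho^2\Var(G)$. Since $X$ has a positive density, the conditional law of $D$ given $Y$ has the same null sets as its marginal law. Unmarked expectations are under $Q_0$.

For $\tau\ge0$, define the convex function
\[
\phi(\tau)=wE(|G|+\tau)^2+(1-w)\big\{\Var(KX)+E(|Z|-\tau)_+^2\big\}.
\]
It satisfies $\phi(0)=\Var(G)$ and $\phi'(0)=2E|G|\,\{w-(1-w)\rho\}$. Since $G$ is a function of $Y$, its value under every criterion is $V(G)=\Var(G)$.

\medskip\noindent\emph{Step 1: if $w>0$, every rule has $V(\delta)\ge\min_\tau\phi(\tau)$.}
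We may assume that $V(\delta)<\infty$. Write $\delta=KX+f(X,D,J)$, let $f_h=f(\cdot+h,\cdot,\cdot)$, and define
\[
R(f)=w\sup_{P\in\cP_0}E_P(KX+f)^2+(1-w)E(KX+f)^2 .
\]
Shifting $X$ by $h$ with $(D,J)$ fixed carries $(Q_0,\cP_0)$ to $(Q_h,\cP_h)$. Since $v(\lambda)\ge v(\infty)$, it follows that $V(\delta)\ge R(f_h)$ for every $h$.

We now use the Hunt--Stein averaging argument. The translates $f_h$ are uniformly bounded in $L^2(Q_0)$. The functional $R$ is convex and, by Fatou's lemma, lower semicontinuous, so it is weakly lower semicontinuous. As $t\to\infty$, the averages of $f_h$ over $h\in[-t,t]^p$ therefore have a weak limit point $\bar f$ with $R(\bar f)\le V(\delta)$. A fixed translation changes these averages by $O(1/t)$ in norm. Testing against bounded functions with compact support shows that $\bar f$ does not depend on $X$. Thus $KX+\bar f=G-\gamma(D,J)$ for some function $\gamma$.

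Let $l(J)$ and $u(J)$ be the essential infimum and supremum of $\gamma(\cdot,J)$. The supremum over $\cP_0$ of an expected loss is the expectation of its conditional essential supremum given $Y$. So $l$ and $u$ are finite almost surely, and
\[
R(\bar f)\ge wE\max\{(G-l(J))^2,(G-u(J))^2\}
+(1-w)\big\{\Var(KX)+E\operatorname{dist}(Z,[l(J),u(J)])^2\big\}.
\]
Condition on $J$, which is independent of $(G,Z)$. The right side is then a convex function of $(l,u)$ that is invariant under $(l,u)\mapsto(-u,-l)$. It is therefore at least $\phi((u-l)/2)$, which proves the claim.

\medskip\noindent\emph{Step 2: the value of soft thresholding.}
We have $\delta_\tau=G-[Z]_\tau$, where $[Z]_\tau$ is $Z$ clipped to $[-\tau,\tau]$. Its risk curve $v_\tau$ does not depend on $h$, so $V(\delta_\tau)=\int v_\tau\,d\mu$. At the endpoints,
\[
v_\tau(0)=E(|G|+\tau)^2,\qquad v_\tau(\infty)=\Var(KX)+E(|Z|-\tau)_+^2 .
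\]
Let $W_\tau=(\delta_\tau^2-G^2)/\tau$. For $0<\lambda<\infty$, the chain rule for relative entropy and the Gibbs variational formula, applied conditionally on $Y$, give
\[
v_\tau(\lambda)=\Var(G)+E\big[\lambda\log E(e^{\tau W_\tau/\lambda}\mid Y)\big].
\]
We have $|W_\tau|\le2|G|+\tau$, and $W_\tau\to-2G\sgn(Z)$ as $\tau\downarrow0$. Since $KX$ is independent of $Z$, $E[G\sgn(Z)]=E|Z|$. By dominated convergence,
\[
\frac{v_\tau(\lambda)-\Var(G)}{\tau}\longrightarrow
\begin{cases}2E|G|&\text{if }\lambda=0,\\-2E|Z|&\text{if }0<\lambda\le\infty.\end{cases}
\]
These quotients are bounded by $2E|G|+\tau$ uniformly in $\lambda$. Integrating against $\mu$ shows that $\{V(\delta_\tau)-V(G)\}/\tau\to\phi'(0)$.

\medskip\noindent\emph{Step 3: conclusion.}
If $w\ge\rho/(1+\rho)$, then $\phi'(0)\ge0$, and Step 1 gives $V(\delta)\ge\phi(0)=V(G)$ for every $\delta$. If $w<\rho/(1+\rho)$, then $\phi'(0)<0$, and Step 2 gives $V(\delta_\tau)<V(G)$ for small $\tau>0$. This proves (a).

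Under the conditions of (b), $V(\delta_\tau)=\phi(\tau)$. The function $\phi$ is strictly convex, tends to infinity, and has $\phi'(0)<0$. Its unique minimizer is positive and solves $\phi'(\tau)=0$, which is \eqref{eq:tau}. Step 1 shows that the corresponding rule is optimal. \qed

\end{document}
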